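# A Short Convergence Proof for the Augmented Lagrangian Proximal Alternating Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Teng, Yang, Yu and Song for their augmented Lagrangian proximal alternating (ALPA) method. Cardinality constrained and $l_0$ regularized problems are treated together. The subproblems are assumed bounded below, with Lipschitz partial gradients in their smooth part; the Kurdyka–Łojasiewicz property and bounded level sets are not needed. One estimate for the residual shows that every accumulation point is feasible. Under the Mangasarian–Fromovitz and basic qualifications, one passage to the limit shows that it is a Karush–Kuhn–Tucker (KKT) point, and a local minimizer when the data are convex. The KKT assertion uses a closedness property of the subgradients of the nonsmooth term, which holds if that term is convex or continuous on its domain. The original proof takes this property for granted for all lower semi-continuous functions, and we show by an example that the assertion is false without it.

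**Keywords** Augmented Lagrangian method · Discrete constraints · $l_0$ minimization · Global convergence · Limiting subdifferential

## 1 Introduction

This paper concerns the problems

$$\min_x\ \{f(x)+g(x):\ c(x)=0,\ d(x)\le0,\ x_j\in\mathcal D_j\ (j\in J),\ \|x_J\|_0\le K\}\tag{1}$$

and

$$\min_x\ \{f(x)+g(x)+\lambda\|x_J\|_0:\ c(x)=0,\ d(x)\le0,\ x_j\in\mathcal D_j\ (j\in J)\}.\tag{2}$$

Here $f:\mathrm R^n\to\mathrm R$, $c:\mathrm R^n\to\mathrm R^m$ and $d:\mathrm R^n\to\mathrm R^p$ are $C^1$, and $g:\mathrm R^n\to\mathrm R\cup\{+\infty\}$ is proper and lower semi-continuous (lsc). Further, $J\subseteq\{1,\dots,n\}$, $K$ is an integer with $0<K<|J|$, and $\lambda>0$. Each $\mathcal D_j$ consists of the point $0$ and finitely many disjoint compact intervals $[a_{lj},b_{lj}]$, $a_{lj}<b_{lj}$, that do not contain $0$. Portfolio selection with minimum transaction levels is a typical application.

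Teng, Yang, Yu and Song [1] proposed the ALPA method for these problems. Their main result [1, Theorems 6 and 7] says that its accumulation points are feasible, that they are KKT points under two qualification conditions, and that they are then local minimizers if $f$, $g$ and the $d_i$ are convex and $c$ is affine. The method combines the splitting $x_J=y$ of [2] with the proximal alternating linearized minimization (PALM) method of Bolte, Sabach and Teboulle [3]. Its analysis calls on the Kurdyka–Łojasiewicz (KL) convergence theory of [3] and on optimality conditions for tightened problems.

The outer iteration goes back to Lu and Zhang [4], who bound the augmented Lagrangian by means of a feasible point and increase the penalty parameter at every step. Chen, Guo, Lu and Ye [5] increase it only when a residual fails to contract. Their analysis, for a continuous objective and under a weaker constraint qualification, is the closest to ours, and we take from it the idea of summing the residuals since the last increase. The proof in [1] assumes, after passing to a subsequence, that an increase occurs at every step. The iterates approaching a given accumulation point need not follow an increase, so that reduction requires a further argument. Short proofs are known for methods that clip the multipliers, see [6], but ALPA does not clip them. Adeoye, Latafat and Bemporad [7] control unclipped multipliers under another penalty rule and show that the residual vanishes along some subsequence.

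Our proof has two main steps.

- We bound the residual explicitly in terms of the current penalty parameter (Lemma 3). This gives feasibility and complementarity together, for the whole sequence.
- We normalize all multipliers, including that of the objective, in the classical manner of Fritz John, and take one limit. The limiting multipliers define a smooth function $\ell$ with a local maximum over the feasible set. This one fact serves both to apply the basic qualification and to prove local minimality.

Problems (1) and (2) are covered by the same lines. We use no KL theory, no tightened problems and no formula for the normal cone of the feasible set. For (2) we also need a weaker basic qualification than [1], whose version fails whenever $x_J^*$ has a zero entry.

One assertion of [1] has to be corrected. Its proof passes to the limit in $\partial g(x^k)$, relying on the statement in [1, Section 1.1] that subdifferential mappings are always outer semi-continuous. This can fail when $g(x^k)\not\to g(x^*)$, a difficulty known for other augmented Lagrangian methods [8,9]. We state the limit passages used in [1] as a condition (C), and we show that the KKT assertion is false if (C) is omitted. The assertions on feasibility and on the convex case are proved with no added hypothesis.

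Section 2 states the optimality conditions and Section 3 the method. Section 4 proves the convergence theorem, Section 5 gives the counterexample, and Section 6 concludes.

### 1.1 Notation and terminology

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries and $e_j$ for the unit vectors. The operations $[\cdot]_+$ and $\min$ act on vectors componentwise. For $b\in\mathrm R^{|J|}$, the vector $\bar b\in\mathrm R^n$ equals $b$ on $J$ and $0$ elsewhere. We put $\mathrm{Prox}^\psi_t(z)=\arg\min_x\{\psi(x)+\frac t2\|x-z\|^2\}$.

Let $\psi$ be proper and lsc, and let $x\in\operatorname{dom}\psi$. A vector $v$ is a regular subgradient at $x$ if $\psi(z)\ge\psi(x)+\langle v,z-x\rangle+o(\|z-x\|)$. Consider regular subgradients $v^k$ at points $x^k\to x$ with $\psi(x^k)\to\psi(x)$. The limits of such $v^k$ form $\partial\psi(x)$, and the limits of $t_kv^k$ with $0<t_k\to0$ form $\partial^\infty\psi(x)$. A closed set $\mathcal C$ has indicator function $I_{\mathcal C}$ and normal cone $N_{\mathcal C}=\partial I_{\mathcal C}$.

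We use three textbook facts about proper lsc functions [10, 8.8, 8.12, 10.1, 10.5].

- (Fermat's rule) $0\in\partial\psi(x)$ at a local minimizer $x$.
- If $\varphi$ is $C^1$, the subdifferential of $g(x)+h(y)+\varphi(x,y)$ is $\partial g(x)\times\partial h(y)+\nabla\varphi(x,y)$.
- If $\psi$ is convex, $\partial\psi$ is the convex subdifferential and $\partial^\infty\psi(x)=\{v:\langle v,z-x\rangle\le0\ \ \forall z\in\operatorname{dom}\psi\}$.

## 2 First-order optimality conditions

Put $\mathcal D=\prod_{j\in J}\mathcal D_j$. For (1), let $h$ be the indicator function of $\{y\in\mathcal D:\|y\|_0\le K\}$. For (2), let $h=I_{\mathcal D}+\lambda\|\cdot\|_0$. In both cases $h$ is lsc with compact domain, and the problem is to minimize $f(x)+g(x)+h(x_J)$ over the feasible set

$$\mathcal F=\{x:\ c(x)=0,\ d(x)\le0,\ x_J\in\operatorname{dom}h\}.$$

Fix $x^*\in\mathcal F$. Let $\mathcal Z$, $\mathcal A$ and $\mathcal B$ be the sets of $j\in J$ for which $x_j^*$ is, respectively, zero, a left endpoint $a_{lj}$ and a right endpoint $b_{lj}$. Define the closed cone

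$$\mathcal N=\{\beta\in\mathrm R^n:\ \beta_j\le0\ (j\in\mathcal A),\ \ \beta_j\ge0\ (j\in\mathcal B),\ \ \beta_j=0\ (j\notin\mathcal A\cup\mathcal B\cup\mathcal Z)\}.$$

**Definition 1** The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $x^*$ if the vectors $\nabla c_i(x^*)$, $1\le i\le m$, and $e_j$, $j\in\mathcal Z$, are linearly independent and some $q\in\mathrm R^n$ satisfies

$$\nabla c(x^*)^\top q=0,\qquad \langle\nabla d_i(x^*),q\rangle<0\ \text{ if }d_i(x^*)=0,\qquad q_{\mathcal A}>0,\quad q_{\mathcal B}<0,\quad q_{\mathcal Z}=0.$$

The basic qualification (BQ) holds at $x^*$ if $x^*\in\operatorname{dom}g$, so that $\partial^\infty g(x^*)$ is defined, and $-\partial^\infty g(x^*)\cap N_{\mathcal F}(x^*)=\{0\}$.

**Definition 2** The point $x^*$ is a KKT point if there are $\mu\in\mathrm R^m$, $\nu\in\mathrm R^p_+$ and $\beta\in\mathcal N$ with

$$0\in\nabla f(x^*)+\partial g(x^*)+\nabla c(x^*)\mu+\nabla d(x^*)\nu+\beta,\qquad\langle\nu,d(x^*)\rangle=0.\tag{3}$$

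*Remark 1* The MFCQ above is [1, (4), (5)], and (3) is [1, (8), (10)] with $\beta=-\nu_2^*+\nu_3^*+z^*$. For problem (1) those conditions mention a set $J^*$ of size $K$ containing the support of $x_J^*$, but they reduce to ours for every choice of $J^*$. Our BQ is [1, (6)].

For problem (2), condition [1, (7)] adds $\partial^\infty\lambda\|x_J\|_0$ to $\partial^\infty g(x^*)$. The added set contains $0$, so that condition implies our BQ. It fails as soon as there is a $j\in\mathcal Z$, because the added set then contains $e_j$, while $-e_j\in N_{\mathcal F}(x^*)$.

The discrete structure enters the proof only through the next observation.

**Lemma 1** *For all $y\in\operatorname{dom}h$ near $y^*=x^*_J$,*

$$h(y)=h(y^*),\qquad\langle\beta_J,y-y^*\rangle\le0\ \ (\beta\in\mathcal N),\qquad\bar b\in\mathcal N\ \ (b\in\partial h(y)).$$

*Proof* The connected component $\mathcal C$ of $\mathcal D$ that contains $y^*$ is a box, and all its points have the same support. Hence $h=h(y^*)+I_{\mathcal C}$ near $y^*$, and $\mathcal N=\{\bar b:b\in N_{\mathcal C}(y^*)\}$. A bound of the box that is active at a nearby point $y$ is active at $y^*$, so $N_{\mathcal C}(y)\subseteq N_{\mathcal C}(y^*)$. ∎

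## 3 Augmented Lagrangian Proximal Alternating Method

Collect the multipliers in $w=(\mu,\nu,\eta)\in\mathrm R^m\times\mathrm R_+^p\times\mathrm R^{|J|}$. For $\rho>0$ put

$$\begin{aligned}W(x,y,w,\rho)&=\big(\mu+\rho c(x),\ [\nu+\rho d(x)]_+,\ \eta+\rho(x_J-y)\big),\\ \varphi(x,y,w,\rho)&=f(x)+\frac{\|W(x,y,w,\rho)\|^2-\|w\|^2}{2\rho},\\ \Psi(x,y,w,\rho)&=g(x)+h(y)+\varphi(x,y,w,\rho).\end{aligned}$$

We write $\varphi_k$ and $\Psi_k$ for these functions of $(x,y)$ when $(w,\rho)=(w^k,\rho_k)$.

**Assumption 1** *The function $g$ is bounded below. For each fixed $w$ and $\rho$, the function $\Psi$ is bounded below and $\nabla_x\varphi$ is Lipschitz in $x$ with a modulus $L(y)$. Along each inner loop below, the moduli $L(y)$ stay in an interval $[L^-,L^+]\subset(0,\infty)$, which may depend on the loop.*

These are parts (i)–(iii) of [1, Assumptions 1 and 2]. Parts (iv) and (v), which ask for joint Lipschitz continuity, the KL property and bounded level sets, will not be used.

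**ALPA method [1].** Choose tolerances $\varepsilon_k>0$, a multiplier $w^0$, parameters $\rho_0>0$, $\sigma,\gamma_1,\gamma_2>1$ and $\tau,\theta\in(0,1)$, and a starting point. Let $x^{\rm feas}\in\mathcal F$, and choose a real number $\Upsilon\ge f(x^{\rm feas})+g(x^{\rm feas})+h(x_J^{\rm feas})$. For $k=0,1,\dots$ do the following.

*Step 1.* From the current starting point $(\hat x^0,\hat y^0)$, iterate

$$\begin{aligned}\hat x^{l+1}&\in\mathrm{Prox}^g_{t_1}\big(\hat x^l-t_1^{-1}\nabla_x\varphi_k(\hat x^l,\hat y^l)\big),&t_1&=\gamma_1L(\hat y^l),\\ \hat y^{l+1}&\in\mathrm{Prox}^h_{t_2}\big(\hat y^l-t_2^{-1}\nabla_y\varphi_k(\hat x^{l+1},\hat y^l)\big),&t_2&=\gamma_2\rho_k.\end{aligned}$$

Let $(x^k,y^k)$ be the first new iterate that satisfies

$$\operatorname{dist}(0,\partial\Psi_k(x^k,y^k))<\varepsilon_k.\tag{4}$$

*Step 2.* Set $w^{k+1}=W(x^k,y^k,w^k,\rho_k)$, $\zeta^{k+1}=\min\{\nu^{k+1},-d(x^k)\}$ and

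$$V_k=\max\{\|c(x^k)\|,\|\zeta^{k+1}\|,\|x_J^k-y^k\|\}.$$

*Step 3.* If $k=0$ or $V_k\le\theta V_{k-1}$, set $\rho_{k+1}=\rho_k$. If not, set

$$\rho_{k+1}=\max\{\sigma\rho_k,\|\mu^{k+1}\|^{1+\tau},\|\nu^{k+1}\|^{1+\tau},\|\eta^{k+1}\|^{1+\tau}\}.$$

*Step 4.* The next starting point is $(x^k,y^k)$ if $\Psi_{k+1}(x^k,y^k)\le\Upsilon$, and $(x^{\rm feas},x_J^{\rm feas})$ otherwise.

In [1] the tolerances also decrease, and $\Upsilon$ also bounds the initial value of the augmented Lagrangian. We need neither requirement.

## 4 Convergence Analysis

The inner loop needs only the two elementary PALM estimates of [3], which we reprove.

**Lemma 2** *Under Assumption 1, every inner loop terminates, and $\Psi_k(x^k,y^k)\le\Upsilon$ for $k\ge1$.*

*Proof* The proximal points exist because $g$ and $h$ are lsc and bounded below. Write $z^l=(\hat x^l,\hat y^l)$ and $(\delta_x,\delta_y)=z^{l+1}-z^l$. Both partial gradients of $\varphi_k$ are $\rho_k$-Lipschitz in $y$. Compare each proximal point with the previous iterate, and use the quadratic upper bound for a function with Lipschitz gradient. This gives

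$$\Psi_k(z^{l+1})+\tfrac12(\gamma_1-1)L^-\|\delta_x\|^2+\tfrac12(\gamma_2-1)\rho_k\|\delta_y\|^2\le\Psi_k(z^l).$$

Since $\Psi_k(z^1)$ is finite and $\Psi_k$ is bounded below, an infinite loop would have $(\delta_x,\delta_y)\to0$. By Fermat's rule for the two proximal problems, $\partial\Psi_k(z^{l+1})$ contains

$$\nabla\varphi_k(z^{l+1})-\big(\nabla_x\varphi_k(z^l)+t_1\delta_x,\ \nabla_y\varphi_k(\hat x^{l+1},\hat y^l)+t_2\delta_y\big).$$

This vector has norm at most $(1+\gamma_1)L^+\|\delta_x\|+(2+\gamma_2)\rho_k\|\delta_y\|$, so (4) is eventually met.

At $(x^{\rm feas},x_J^{\rm feas})$ we have $\|W\|\le\|w\|$, hence $\Psi_k\le\Upsilon$. By Step 4, every loop with $k\ge1$ therefore starts, and stays, at a value at most $\Upsilon$. ∎

The main estimate concerns the residual

$$r^k=\big(c(x^k),\,-\zeta^{k+1},\,x_J^k-y^k\big),\qquad R_k=\|r^k\|.$$

Note that $V_k\le R_k\le2V_k$, and that $[d(x^k)]_+\le|\zeta^{k+1}|$ componentwise.

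**Lemma 3** *Under Assumption 1, let $\Delta=\Upsilon-\inf_{x,y}\Psi(x,y,0,\rho_0/4)\in[0,\infty)$. Whenever $\rho_k>\rho_0$,*

$$R_k\le\frac{21}{1-\theta}\Big(2\rho_k^{-\tau/(1+\tau)}+\sqrt{\Delta/\rho_k}\Big).\tag{5}$$

*In all cases $R_k\to0$.*

*Proof* Put $u_k=\|w^k\|$. The vectors $w^{k+1}-w^k$ and $\rho_kr^k$ agree, except possibly in the components with $d_i(x^k)<0$. In those,

$$0\le\rho_k\zeta_i^{k+1}\le\nu_i^k-\nu_i^{k+1},$$

because either $\nu_i^{k+1}=\zeta_i^{k+1}=0$ or the right side equals $-\rho_kd_i(x^k)$. Thus $|w^{k+1}|\le|w^k|+\rho_k|r^k|$ and $\rho_k|r^k|\le|w^{k+1}-w^k|$ componentwise, and so

$$u_{k+1}-u_k\le\rho_kR_k\le u_{k+1}+u_k.\tag{6}$$

For $k\ge1$, Lemma 2 gives

$$\Delta\ge\Psi_k(x^k,y^k)-\Psi(x^k,y^k,0,\rho_0/4)\ge\frac{u_{k+1}^2-u_k^2}{2\rho_k}-\frac{\rho_kR_k^2}8,$$

since $f$, $g$ and $h$ cancel in the difference. With the right half of (6), this yields

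$$\rho_k^2R_k^2\le2u_k^2+2u_{k+1}^2\le4u_k^2+4\rho_k\Delta+\tfrac12\rho_k^2R_k^2.$$

Hence

$$R_k\le3\alpha_k,\qquad\text{where }\ \alpha_k=u_k/\rho_k+\sqrt{\Delta/\rho_k}.\tag{7}$$

Suppose $\rho_k>\rho_0$, and let $s\ge1$ be the first index with $\rho_s=\rho_k$. By Step 3, $u_s\le2\rho_k^{1/(1+\tau)}$, and $V_j\le\theta^{j-s}V_s$ for $s\le j<k$. The left half of (6), together with $V_s\le R_s\le3\alpha_s$, gives

$$\alpha_k\le\alpha_s+\sum_{j=s}^{k-1}R_j\le\alpha_s+\frac{2V_s}{1-\theta}\le\frac{7\alpha_s}{1-\theta}.$$

With (7) this proves (5), so $R_k\to0$ if $\rho_k\to\infty$. Otherwise $V_k\le\theta V_{k-1}$ for all large $k$, and again $R_k\to0$. ∎

Now let $x^k\to x^*\in\operatorname{dom}g$ along an infinite index set $Q$. The two limit passages for subgradients in the proof of [1, Theorem 6] are expressed by the following condition.

**(C)** If $v^k\in\partial g(x^k)$, $t_k>0$ and $(t_k,t_kv^k)\to(t,v)$ along an infinite subset of $Q$, then $v\in t\,\partial g(x^*)$ when $t>0$, and $v\in\partial^\infty g(x^*)$ when $t=0$.

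**Lemma 4** *Condition (C) holds if $g(x^k)\to g(x^*)$ along $Q$, in particular if $g$ is continuous relative to its domain. It also holds if $g$ is convex.*

*Proof* In the first case, approximate $(x^k,g(x^k),v^k)$ within $1/k$ by a triple $(\tilde x^k,g(\tilde x^k),\tilde v^k)$, where $\tilde v^k$ is a regular subgradient at $\tilde x^k$. Then apply the definitions of $\partial g$ and $\partial^\infty g$.

In the second case, $t_kg(x)\ge t_kg(x^k)+\langle t_kv^k,x-x^k\rangle$ for $x\in\operatorname{dom}g$. Lower semi-continuity gives $tg(x)\ge tg(x^*)+\langle v,x-x^*\rangle$, which is the claim both for $t>0$ and for $t=0$. ∎

We can now prove the convergence theorem for both problems.

**Theorem 1** *Let Assumption 1 hold and let $\varepsilon_k\to0$. Suppose that the ALPA iterates $(x^k,y^k)$ for problem (1) or (2) converge to $(x^*,y^*)$ along an infinite index set $Q$.*

(i) *We have $x_J^*=y^*$ and $x^*\in\mathcal F$. For problem (1), any index sets $I_k\subseteq\{1,\dots,|J|\}$ of size $K$ containing the supports of the $y^k$ are constant along an infinite subset of $Q$, as are the corresponding subsets $J_k$ of $J$.*

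(ii) *If the BQ and the MFCQ hold at $x^*$ and (C) holds, then $x^*$ is a KKT point.*

(iii) *If the BQ and the MFCQ hold at $x^*$, the functions $f$, $g$ and $d_i$ are convex, and $c$ is affine, then $x^*$ is a KKT point and a local minimizer.*

*Proof* (i) Lemma 3 gives $c(x^*)=0$, $d(x^*)\le0$ and $x^*_J=y^*$. The limit $y^*$ lies in the closed set $\operatorname{dom}h$. The last claim holds because there are only finitely many index sets.

(ii) Take a subgradient of $\Psi_k$ at $(x^k,y^k)$ of norm less than $\varepsilon_k$. Its $y$-block is $b^k-\eta^{k+1}$ with $b^k\in\partial h(y^k)$. Adding this block, extended by zeros, to the $x$-block cancels $\eta^{k+1}$ and leaves

$$\nabla f(x^k)+v^k+\nabla c(x^k)\mu^{k+1}+\nabla d(x^k)\nu^{k+1}+\bar b^k\to0,\qquad v^k\in\partial g(x^k).\tag{8}$$

By Lemma 1, $\bar b^k\in\mathcal N$ for large $k\in Q$. Put $t_k=1/\|(1,\mu^{k+1},\nu^{k+1},\bar b^k)\|\le1$. Along an infinite subset of $Q$,

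$$t_k(1,\mu^{k+1},\nu^{k+1},\bar b^k)\to(t,\mu,\nu,\beta)\ne0,\qquad t\ge0,\quad\nu\ge0,\quad\beta\in\mathcal N.$$

If $d_i(x^*)<0$, then $\zeta_i^{k+1}\to0$ forces $\nu_i^{k+1}\to0$ along $Q$. Hence $\langle\nu,d(x^*)\rangle=0$. Define

$$\ell(x)=\langle\mu,c(x)\rangle+\langle\nu,d(x)\rangle+\langle\beta,x-x^*\rangle.$$

By Lemma 1,

$$\ell(x)\le0=\ell(x^*)\quad\text{for all }x\in\mathcal F\text{ near }x^*.\tag{9}$$

Multiplying (8) by $t_k$ shows that $t_kv^k\to-t\nabla f(x^*)-\nabla\ell(x^*)$. If $t>0$, condition (C) gives (3) with the multipliers $(\mu,\nu,\beta)/t$.

Suppose $t=0$. Then (C) gives $-\nabla\ell(x^*)\in\partial^\infty g(x^*)$, while (9) and Fermat's rule for $I_{\mathcal F}-\ell$ give $\nabla\ell(x^*)\in N_{\mathcal F}(x^*)$. By the BQ,

$$\nabla\ell(x^*)=\nabla c(x^*)\mu+\nabla d(x^*)\nu+\beta=0.$$

Take the inner product with the vector $q$ of the MFCQ. Every term is nonpositive, so $\nu=0$ and $\beta_{\mathcal A\cup\mathcal B}=0$. Linear independence then gives $\mu=0$ and $\beta=0$. This contradicts $(t,\mu,\nu,\beta)\ne0$, so $t>0$.

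(iii) By Lemma 4, part (ii) applies. It shows that $0$ is a subgradient at $x^*$ of the convex function $f+g+\ell/t$. By (9), every $x\in\mathcal F$ near $x^*$ therefore satisfies

$$f(x)+g(x)\ge f(x)+g(x)+\ell(x)/t\ge f(x^*)+g(x^*).$$

Finally, $h(x_J)=h(x_J^*)$ by Lemma 1. ∎

## 5 A counterexample

This section is not used in the proof of Theorem 1. It shows that (C) cannot be deleted from part (ii), even under the full assumptions of [1]. As in an example of Kanzow and Krüger on unbounded multipliers [11, Section 4.1], isolated points make the inner stopping test trivial. Here the proximal steps must also select those points.

**Proposition 1** *There is an instance of problem (1) satisfying all of [1, Assumption 1] for which the ALPA iterates, with suitable parameters and any tolerances, converge to a point that satisfies the BQ and the MFCQ but is not a KKT point.*

*Proof* Let $n=4$, $J=\{3,4\}$, $K=1$, $\mathcal D_j=\{0\}\cup[1,2]$, $f=0$ and $c(x)=x_1$, with no inequality constraints. Put $S=[-1,1]\times[-1,0]$ and $\omega_j=(2^{-j},2^{-j})$ for $j\ge0$. Define the lsc function

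$$g(x)=\begin{cases}x_2,&(x_1,x_2)\in S,\\1,&(x_1,x_2)\in\{\omega_0,\omega_1,\dots\},\\+\infty,&\text{otherwise.}\end{cases}$$

*The assumptions.* The function $\varphi$ is quadratic, with $L(y)=\rho$. Both $g$ and $\Psi$ are bounded below, and $\Psi$ has bounded level sets. The KL property at $(x,y)$ involves only nearby points with nearby values of $\Psi$. At those points, $\Psi$ and $\partial\Psi$ do not change if we delete every $\omega_j\ne(x_1,x_2)$ from the definition of $g$. The resulting function is proper, lsc and semi-algebraic, and all such functions have the KL property [3].

*The iterates.* Take $\rho_0=\sigma=4$, $\gamma_1=3/2$, $\theta=1/4$, $\mu^0=-2$, $\eta^0=0$, $x^{\rm feas}=0$ and $\Upsilon=5$, with any admissible $\gamma_2$ and $\tau$. Start at $x=(1,1,0,0)$, $y=0$, where $\Psi_0=1$. The variables $x_J$, $y$ and $\eta$ remain zero. At $x=(\omega_j,0,0)$ we have $\partial g(x)=\mathrm R^2\times\{(0,0)\}$, so the distance in (4) is zero at each such point. We show by induction that

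$$x^k=(\omega_k,0,0),\qquad\mu^{k+1}=2^{k+1},\qquad\rho_{k+1}=4^{k+1}.\tag{10}$$

For $k=0$ we have $t_1=6$, and the proximal problem in $(x_1,x_2)$ has centre $(2/3,1)$. Its objective equals $4/3$ at $\omega_0$, is at least $7/4$ at the other $\omega_j$, and is at least $3$ on $S$. This gives (10) for $k=0$.

Assume (10) for $k-1$. Then $\Psi_k(x^{k-1},0)=1+2+2=\Upsilon$, so loop $k$ starts at $(x^{k-1},0)$. Now $t_1=\frac32\,4^k$ and $\partial\varphi_k/\partial x_1=3\cdot2^k$, so the centre is $(0,2^{1-k})$. Its projection onto the diagonal is $\omega_k$, where the proximal objective equals $5/2$. On $S$ the objective is at least

$$x_2+\tfrac{t_1}2(x_2-2^{1-k})^2\ge3+(1-3\cdot2^k)x_2\ge3.$$

Hence $x^k=(\omega_k,0,0)$ and $\mu^{k+1}=2^k+4^k2^{-k}=2^{k+1}$. Since $V_k=V_{k-1}/2>\theta V_{k-1}$ and $\tau<1$, Step 3 gives $\rho_{k+1}=4^{k+1}$.

*The limit.* The iterates converge to $x^*=0$. Near $0$ the set $\mathcal F$ is the $x_2$-axis, so $N_{\mathcal F}(0)=e_2^\perp$. The points $\omega_j$ do not affect the subdifferentials at $0$, since $g$ equals $1$ there and $g(0)=0$. Thus

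$$\partial g(0)=\{se_2:s\ge1\},\qquad\partial^\infty g(0)=\{se_2:s\ge0\}.$$

The BQ follows, and the MFCQ holds because $e_1,e_3,e_4$ are linearly independent. The second component of (3) would read $0\in[1,\infty)$, so $x^*$ is not a KKT point. ∎

## 6 Conclusion

Under Assumption 1, the convergence analysis of the ALPA method for (1) and (2) reduces to the residual bound (5) and one limit of normalized multipliers. Feasibility needs no qualification condition. Local minimality for convex data needs only the BQ and the MFCQ. For nonconvex $g$, the KKT assertion also uses the closedness condition (C), which holds when $g$ is continuous on its domain and cannot be omitted in general.
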